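# Tight Interaction Bounds for Dual-Tree Gauss Transforms with Taylor Local Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee, Gray and Moore combined dual-tree recursion with Hermite and Taylor expansions, aiming to compute Gaussian sums to relative error efficiently at every bandwidth. We ask how efficient such a method can be when its trees are the best possible. We count interactions between nodes, for $N$ queries and $N$ references in fixed dimension $D$, with polylogarithmically many coefficients per node and errors added in absolute value. For polynomial local expansions, $O(\log N)$-bit coordinates and a small constant tolerance, the worst case is $N^{2-1/\lceil D/2\rceil}$, up to logarithmic factors. One reference tree attains this for all queries and bandwidths, while the lower bound allows both trees to be tuned to the bandwidth. For real coordinates and tolerance $1/(10N)$, the exponent is exactly $2-1/D$. In four dimensions, the exponent $3/2$ for $O(\log N)$-bit data remains optimal even with arbitrary nested expansions. The upper bounds exclude the cost of building the tree and finding the interactions.

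## 1 Gaussian Summation Across Bandwidths

Let $Q,R\subset\mathbb R^D$ be sets of at most $N$ query and reference points. For a bandwidth $h$ we want
$$G(q)=\sum_{r\in R}K(q,r),\qquad K(q,r)=e^{-|q-r|^2/2h^2},$$
to relative error $\epsilon<1$ at every $q\in Q$. The dual-tree fast Gauss transform [12] approximates whole pairs of tree nodes at once, and its framework [6] leaves the trees free to adapt to the data. We determine what the best choice of trees can guarantee. Throughout, $k=\lceil D/2\rceil$, $N$ is large, and constants depend on $D$.

**The trees.** A *hierarchy of order $P$* on a finite set is a rooted tree whose leaves are the points. Each node $B$, viewed as a set of points, carries a linear space $V_B$ of real functions on $B$, of dimension at most $P$. Functions in a parent's space must restrict to functions in each child's space. For references, this says that moments can be translated upward (H2H). For queries, it says that local expansions can be translated downward (L2L). The trees need not be balanced or geometric.

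**The expansions.** A *scheme of order $P$* consists of hierarchies $(U_A)$ on $Q$ and $(V_B)$ on $R$, a partition of $Q\times R$ into products $A\times B$ of nodes, and a matrix $\hat K$ whose restriction to each such block lies in $U_A\otimes V_B$. This is the $\mathcal H^2$-matrix format [9]. The *size* $\sigma$ is the number of nonzero blocks, that is, of interactions. The scheme is *$\epsilon$-accurate* if
$$\sum_{r\in R}|K(q,r)-\hat K(q,r)|\le\epsilon\,G(q)\qquad\text{for all }q\in Q.\tag{1}$$
This is the guarantee obtained by adding truncation bounds, as in [11, 12].¹

A scheme is *polynomial* if all the $U_A$ are spanned by one set of at most $P$ monomials of degree less than $P$. The spaces $V_B$ remain arbitrary. The methods of [12] (direct Hermite, direct local, H2L, finite-difference and naive evaluation) together give a polynomial scheme with $P=p^D$, where $p$ is the largest truncation order.

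For sufficiently large polylogarithmic $P$, we obtain these exponents of $N$ for the worst-case optimal size.

| Coordinates | Tolerance | Schemes | Exponent |
|---|---|---|---|
| $O(\log N)$ bits | $1/(4D)$ | polynomial | $2-1/\lceil D/2\rceil$ |
| real | $1/(10N)$ | polynomial | $2-1/D$ |
| $O(\log N)$ bits, $D=4$ | any fixed $\epsilon\in(0,1)$ | all | $3/2$ |
| $O(\log N)$ bits, $D\ge9$ | $1/(4D)$ | all | between $2-1/\lfloor\frac{D+3}6\rfloor$ and $2-1/\lceil\frac D2\rceil$ |

**Earlier bounds.** The fast Gauss transform [7] takes near-linear time for absolute error. This also covers $Q\subseteq R$, where $G\ge1$. Linear bounds for dual-tree summation are known under assumptions on the data, such as bounded expansion constants [4, 14].

Algorithms for softmax attention apply to our problem after lifting to dimension $D+1$. Gupta et al. [8] use a partition tree and polynomial moments, which gives exponent $2-1/(D+1)$. Huang and Chen [10] reach $2-2/(k+1)$ with decompositions that are not confined to one pair of trees. Erickson [5] proved an $\Omega(N^{4/3})$ bound for halfspace emptiness in $\mathbb R^5$, in a different model based on polyhedral partitions.

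Our upper bound uses the low-crossing matchings of Chazelle and Welzl [2]. Its exponent per query is the one known for halfspace emptiness [13], although here a query may have to sum over most of the points.

¹ Some such condition is needed to forbid hard-wiring the answers. Any scheme with relative error $\epsilon/2$ for all reference weights in $[1,3]$ satisfies (1): compare the two weight vectors $2\pm\operatorname{sign}(K-\hat K)(q,\cdot)$.

## 2 Node Partitions and Limits on Expansions

Let $\delta(q)$ be the distance from $q$ to $R$, and define the *excess* $\Delta_q(r)=|q-r|^2-\delta(q)^2$. The first lemma is the truncation used in [8]. It needs a small excess on a node, and places no limit on the node's diameter.

**Lemma 2.1. Evaluation from moments:** *Let $L=\ln(N/\epsilon)$ and $p=\lceil3e^2L\rceil$. On the references with $\Delta_q/2h^2\le3L$, the function $K(q,\cdot)$ is within $\epsilon G(q)/N$ of a polynomial of degree less than $2p$. On those with $\Delta_q/2h^2\ge L$, it is at most $\epsilon G(q)/N$.*

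*Proof.* Put $x=\Delta_q(r)/2h^2\ge0$, a quadratic in $r$. Then $K(q,r)=e^{-\delta(q)^2/2h^2}e^{-x}$, and the first factor is at most $G(q)$. This proves the second claim. On $[0,3L]$, the $p$-term Taylor polynomial of $e^{-x}$ has error at most $(3L)^p/p!\le(3eL/p)^p\le e^{-p}\le\epsilon/N$. ∎

The sum of such a polynomial over a node is a linear combination of the node's Hermite moments. These depend on $h$ only through scalar factors, and the H2H operator of [12] computes them exactly.

In the next two lemmas all points lie in the grid $\Gamma=\mathbb Z^D\cap[-\Phi,\Phi]^D$, where $\Phi=2^b$ and $b\ge1$. Put
$$H=\lceil\log_{4/3}N\rceil,\qquad \eta=\frac{\ln2}{2H},\qquad\gamma_q=\Delta_q+\tfrac12 .$$
A query $q$ *splits* a pair $r,r'$ if $|\ln\gamma_q(r)-\ln\gamma_q(r')|>\eta$. This notion does not involve the bandwidth.

**Lemma 2.2. Few queries distinguish few classes:** *For any $s\ge1$ queries in $\Gamma$, the set $R$ can be divided into at most $Ms^k$ classes so that none of these queries splits a pair within a class. Here $M=O((b\log N)^{D+2})$.*

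*Proof.* Lift $r$ to $(r,|r|^2)$. Then $\gamma_q$ becomes the affine function
$$\gamma_q(y,z)=z-2q\cdot y+|q|^2-\delta(q)^2+\tfrac12 .$$
Let $\Pi$ be the part of $[-\Phi,\Phi]^D\times[0,2D\Phi^2]$ on which all $s$ functions are at least $1/2$. It contains the lifted references, and the functions are at most $6D\Phi^2$ on it. A polytope in $\mathbb R^d$ with $O(s)$ facets has a triangulation with $O(s^{\lfloor d/2\rfloor})$ simplices [3]. Thus $\Pi$ has one with $O(s^k)$ simplices.

We round barycentric coordinates on a logarithmic scale, much as in the fast Laplace transform [15]. Assign each lifted reference to a simplex containing it, with vertices $v_i$ and barycentric coordinates $\lambda_i$. Put $\zeta=1/(12D(D+2)\Phi^2)$. The class of the reference is specified by the simplex and the $D+2$ integers $\lfloor(2/\eta)\ln(\lambda_i+\zeta)\rfloor$. Each integer takes $O(b\log N)$ values.

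If $r,r'$ share a class, then $\lambda_i+\zeta\le e^{\eta/2}(\lambda_i'+\zeta)$. Multiply by $\gamma_q(v_i)>0$ and sum over $i$ to get
$$\gamma_q(r)+c\le e^{\eta/2}(\gamma_q(r')+c),\qquad c=\zeta\sum_i\gamma_q(v_i)\le\tfrac12\le\gamma_q(r').$$
Hence $\gamma_q(r)\le(2e^{\eta/2}-1)\gamma_q(r')\le e^\eta\gamma_q(r')$. The same holds with $r$ and $r'$ exchanged. ∎

**Lemma 2.3. A rarely split pair:** *For any probability distribution on $\Gamma$, any $n\ge2$ references include a pair that is split with probability at most $4(M/n)^{1/k}\ln n$.*

*Proof.* We may assume $n>M$. Let $s$ be the largest integer with $Ms^k<n$, so that $s\ge(n/M)^{1/k}/2$. Draw $s$ independent queries. A pair with splitting probability above $(2\ln n)/s$ escapes all of them with probability below $n^{-2}$. So some draw splits every such pair. By Lemma 2.2, that draw leaves a pair unsplit. ∎

We now turn to what a scheme cannot do. Each hard instance will come with a function $a(q)\le\delta(q)^2$. We normalize rows by
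$$S=e^{a(q)/2h^2}K\le1,\qquad\hat S=e^{a(q)/2h^2}\hat K.$$
Write $\|\cdot\|$ for the sum of the absolute values of all entries. By (1), $\|S-\hat S\|\le\epsilon\|S\|$ and $\|\hat S\|\le2\|S\|$.

List the leaves of each tree from left to right, so that nodes are intervals. Cut each list into *runs* of $t$ points, the last possibly shorter. We take $t\le\min(|Q|,|R|)$, so there are at most $2|Q|/t$ query runs and $2|R|/t$ reference runs. A pair $(q,r)$ in a block $A\times B$ is

- a *moment pair* if the run of $r$ lies in $B$;
- otherwise, a *local pair* if the run of $q$ lies in $A$;
- otherwise, a *corner pair*.

An interval partly covers at most two runs. So at most $4t^2\sigma$ corner pairs have $\hat S\ne0$.

For a reference run $J$, let $V_J$ be the restriction to $J$ of the space of the lowest node containing $J$. If $(q,r)$ is a moment pair with $r\in J$, nestedness gives $\hat S(q,\cdot)|_J\in V_J$. Likewise, a local pair with $q$ in a query run $I$ puts $\hat S(\cdot,r)|_I$ in a fixed space of dimension at most $P$, namely the row-rescaled space of $I$.

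**Lemma 2.4. Weights of a run:** *Each run $J$ of either tree carries a measure $\pi_J$ of total mass at most $P$ such that $\sum_{x\in W\cap J}|v(x)|\le\pi_J(W)\|v\|$ for every set $W$ and every $v$ in the space of the run.*

*Proof.* Take an Auerbach basis: vectors $v_i$ in the unit ball of the space whose determinant has maximal absolute value. By Cramer's rule, $v=\sum c_iv_i$ with $|c_i|\le\|v\|$. Put $\pi_J=\sum_i|v_i|$. ∎

Fix $\theta>0$ and a bipartite graph $E\subseteq Q\times R$, with neighborhoods $E(q)$ and $E(r)$. An edge $(q,r)$ with runs $I\ni q$ and $J\ni r$ is *$R$-light* if $\pi_J(E(q))\le\theta$. It is *$Q$-light* if $\pi_I(E(r))\le\theta$.

**Lemma 2.5. Expansions capture little light mass:** *The sum of $|\hat S|$ over the $R$-light moment pairs is at most $2\theta\|S\|$. The same bound holds for the $Q$-light local pairs. Moreover, every $F\subseteq Q\times R$ satisfies*
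$$4t^2\sigma\ \ge\ \sum_FS-\epsilon\|S\|-\sum_{F,\ \mathrm{moment}}|\hat S|-\sum_{F,\ \mathrm{local}}|\hat S|.\tag{2}$$

*Proof.* By Lemma 2.4, the $R$-light moment pairs in $\{q\}\times J$ contribute at most $\theta\sum_{r\in J}|\hat S(q,r)|$. Sum over $q$ and $J$. Columns are treated in the same way. For (2), sum the inequality $S\le|S-\hat S|+\min(1,|\hat S|)$ over $F$. ∎

**Lemma 2.6. Few heavy slices:** *Suppose the points of one tree are covered by sets called slices, each point lies in at most $n$ slices, and any $\kappa$ distinct slices share at most one point. In each run $J$, all but $(nP/\theta)^\kappa$ points lie in fewer than $\kappa$ slices $W$ with $\pi_J(W)>\theta$.*

*Proof.* The measures of the slices sum to at most $nP$, so at most $nP/\theta$ of them exceed $\theta$. Each exceptional point is determined by $\kappa$ of these. ∎

The last lemma is our only use of the polynomial form of local expansions.

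**Lemma 2.7. Taylor series cannot follow separated scales:** *Consider an $\epsilon$-accurate polynomial scheme with $P\le N$. Suppose a dilate of $Q$ has integer coordinates of magnitude at most $N^{7N}$, and the numbers $a(q)/2h^2$ differ pairwise by at least $N^4$. Then one can mark at most $P$ "pivots" in each query run so that $|\hat S(q,r)|\le e^{-N}$ for every local pair in which $q$ is not a pivot.*

*Proof.* Dilation preserves the span of the monomials. Evaluating them at a dilated query gives an integer vector with entries of magnitude at most $N^{7N^2}$. Scan the run in decreasing order of $a(q)$. Mark $q$ if its vector is not in the span of the earlier ones.

An unmarked vector is a combination of at most $P$ earlier marked ones. By Cramer's rule, the coefficients $c_{q'}$ have magnitude at most $N!\,N^{7N^3}$. For a local pair, this gives $\hat K(q,r)=\sum_{q'}c_{q'}\hat K(q',r)$. By (1),
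$$|\hat K(q',r)|\le2G(q')\le2Ne^{-a(q')/2h^2}.$$
Therefore $|\hat S(q,r)|\le\exp(O(N^3\log N)-N^4)\le e^{-N}$. ∎

## 3 Algorithm and Results

**Algorithm.** We build the reference tree from the bottom up by reweighting, following [2].

> **BUILD**$(R)$
>
> Make each reference a one-node tree, with itself as representative.
>
> While there are $n\ge2$ trees, perform one round:
> 1. Give each query in $\Gamma$ weight 1.
> 2. Repeat $\lceil n/4\rceil$ times:
>    - Among representatives not yet used in this round, choose the pair whose splitting queries have least total weight.
>    - Join their trees under a new node, and keep either representative.
>    - Double the weight of each query that splits the pair.

Each query then interacts with reference nodes individually, as in [1].

**Theorem 3.1. One tree for all bandwidths:** *Let $P=(2p)^D=O(\log^D(N/\epsilon))$, with $p$ as in Lemma 2.1.*

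*(a) Let $R\subseteq\Gamma$. For every $Q\subseteq\Gamma$ and $h>0$, the tree BUILD$(R)$ supports an $\epsilon$-accurate polynomial scheme of order $P$ with $O(N^{1-1/k}b^4\log^7N)$ blocks per query. The partition into blocks does not depend on $h$ or $\epsilon$.*

*(b) Every $R\subset\mathbb R^D$ has a tree that supports such a scheme for every $Q\subset\mathbb R^D$ and $h>0$, with $O(N^{1-1/D}\log^2N)$ blocks per query. Here the partition may depend on $h$ and $\epsilon$.*

*Proof.* (a) There are at most $H$ rounds, so the height is at most $H$. More than $n/2$ representatives are available at each choice in a round. By Lemma 2.3, the round multiplies the total weight by at most $\exp(O(n^{1-1/k}M^{1/k}\log N))$. The total starts at $2^{O(b)}$, and a query that splits $j$ chosen pairs ends with weight $2^j$. Over all rounds, each query therefore splits
$$O\big(H(b+N^{1-1/k}M^{1/k}\log N)\big)=O(N^{1-1/k}b^4\log^6N)$$
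chosen pairs. Here we used $(D+2)/k\le4$.

Fix $q$. Mark each node whose chosen pair is split by $q$, together with its ancestors. The maximal unmarked nodes partition $R$, and there are $O(N^{1-1/k}b^4\log^7N)$ of them.

Any two points of an unmarked node $B$ are linked by at most $2H$ unsplit pairs. So $\gamma_q$ varies on $B$ by a factor of at most $e^{2H\eta}=2$. Since $\Delta_q$ is a nonnegative integer, it either vanishes throughout $B$ or is at least 1 throughout $B$. In both cases
$$\max_B\Delta_q\le3\min_B\Delta_q .$$
Whatever $h$ and $\epsilon$ are, one case of Lemma 2.1 now applies to all of $B$. Use the blocks $\{q\}\times B$, and let $V_B$ consist of the polynomials of degree less than $2p$.

(b) By [2], any $N$ points of $\mathbb R^D$ can be ordered so that every ball meets them in $O(N^{1-1/D}\log N)$ intervals. Take a balanced binary tree on this order. The ball $\{\Delta_q\le2h^2L\}$ and its complement then divide $R$ into $O(N^{1-1/D}\log^2N)$ nodes. Apply Lemma 2.1 to each. ∎

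**Matching lower bounds.** From now on, the trees and spaces may depend on $Q$, $R$ and $h$. In each proof we may assume $t\le\min(|Q|,|R|)$, since otherwise the asserted bound is $O(1)$ and follows from $\sigma\ge1$. Unused coordinates are set to zero.

**Theorem 3.2. Bounded precision:** *There are $Q,R\subset\mathbb Z^D$, with at most $N$ points each and coordinates of magnitude at most $N^{15}$, and a bandwidth, for which every $1/(4D)$-accurate polynomial scheme of order $P$ has size $\Omega(N^{2-1/k}/P^{2k})$.*

*Proof.* We work in dimension $2k-1\le D$. Let $m=\lfloor(N/k)^{1/k}\rfloor$ and $\rho=2h^2=N^{-7}$. For each $x\in\{1,\dots,m\}^k$ take the reference
$$r=(x,\rho z),\qquad z=(x_2^2-x_1^2,\ \dots,\ x_k^2-x_1^2).$$
The slices are the sets $\{x_j=c\}$. For each $j$ there is $u_j\in\mathbb Z^{k-1}$, with entries of magnitude at most $k$, such that $u_j\cdot z=|x|^2-kx_j^2$. Give the slice $\{x_j=c\}$ a group of $m^{k-1}$ queries
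$$q=\big(k(c+\tau)\mathbf e_j,\ u_j/2\rho\big),\qquad\tau\in\Big\{\frac1{4N},\frac2{4N},\dots,\frac14\Big\}.$$
Expanding the square gives
$$|q-r|^2=a(q)+k(x_j-c)(x_j-c-2\tau)+\rho^2|z|^2,\tag{3}$$
where
$$a(q)=(k^2-k)(c+\tau)^2+k\tau^2+|u_j|^2/4\rho^2 .$$
There are $km^k\le N$ queries, and $a$ is strictly increasing in $\tau$. So we can choose the values of $\tau$ one at a time to make all $a(q)$ distinct. These numbers are multiples of $1/(16N^2)$, so Lemma 2.7 applies. Multiplying all points and $h$ by $4N^7$ gives the stated integer coordinates.

Let $E$ join each query to its slice, so that $|E|=km^{2k-1}$. The middle term of (3) vanishes on $E$ and is at least $1/2$ elsewhere. Hence $S=1-O(N^{-3})$ on $E$, and $\|S\|=(1+o(1))|E|$.

Take $\theta=1/(32k)$ and $t=4(kP/\theta)^k$. By Lemma 2.6 with $n=\kappa=k$, at least half of the references lie in a slice of measure at most $\theta$ for their run. So at least $|E|/(2k)$ edges are $R$-light. At most $2P|E|/t\le|E|/(64k)$ edges start at a pivot.

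Let $F$ consist of the remaining $R$-light edges. Lemma 2.5 bounds its moment pairs, and Lemma 2.7 bounds its local pairs. Then (2) gives
$$4t^2\sigma\ge\Big(\frac1{2k}-\frac1{64k}-\frac1{4k}-\frac1{16k}-o(1)\Big)|E|\ge\frac{|E|}{8k}.\qquad∎$$

Without a bound on precision, even the plane requires about $N^{3/2}$ interactions at high accuracy.

**Theorem 3.3. Real coordinates:** *There are $Q,R\subset\mathbb R^D$, with at most $N$ points each, for which every $1/(10N)$-accurate polynomial scheme of order $P$ at $h=1$ has size $\Omega(N^{2-1/D}/P^{3D})$.*

*Proof.* Let $m=\lfloor(N/D)^{1/D}\rfloor$ and $\Lambda=N^3$. The references are $(\Lambda^{-2x_1},\dots,\Lambda^{-2x_D})$ for $x\in\{1,\dots,m\}^D$. Give each slice $\{x_j=c\}$ a group of $m^{D-1}$ queries $q=-i\Lambda^{2c-1}\mathbf e_j$, using a different $i\in\{1,\dots,N\}$ for every query.

Put $a(q)=|q|^2$. The lengths $|q|$ are distinct multiples of $\Lambda$, so Lemma 2.7 applies. We have
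$$S(q,r)=\exp\big(-i\Lambda^{2(c-x_j)-1}-|r|^2/2\big).$$
Let $\chi_q$ be the indicator of $\{x_j\ge c\}$. Then $\|S(q,\cdot)-\chi_q\|=o(1)$, so (1) gives $\|\hat S(q,\cdot)-\chi_q\|\le1/8$.

For $c<m$, fix a bijection $q\mapsto q^+$ from the group of $\{x_j=c\}$ to that of $\{x_j=c+1\}$. For $c=m$, omit $q^+$ and put $\chi_{q^+}=0$. In both cases $\chi_q-\chi_{q^+}$ is the indicator of the slice of $q$.

Let $E$ join each query to its slice, and take $\theta=1/2$ and $t=16(2DP)^D$. By Lemma 2.6, at least $m^{2D-1}/2$ edges are $R$-light. There are at most $2P|Q|/t\le m^D/16$ pivots. So at least $m^{2D-1}/4$ edges $(q,r)$ are $R$-light with neither $q$ nor $q^+$ a pivot.

Fix such an edge, and let $J$ be the run of $r$. We claim that $\{q,q^+\}\times J$ contains a corner pair with $\hat S\ne0$. Suppose not, and let $q'\in\{q,q^+\}$. If $\chi_{q'}(r')=1$ for some $r'\in J$, then $\hat S(q',r')\ge7/8$. This pair is neither local nor a corner, so it is a moment pair. Hence $\chi_{q'}|_J$ is within $1/8$ of $V_J$. That conclusion is trivial if $\chi_{q'}|_J=0$.

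Subtracting, some $v\in V_J$ is within $1/4$ of the indicator of the nonempty set $E(q)\cap J$. At least three quarters of $\|v\|$ lies on this set. Lemma 2.4 gives $\pi_J(E(q))\ge3/4$, contradicting lightness.

Each corner pair is obtained from at most $2t$ edges. Thus $8t^3\sigma\ge m^{2D-1}/4$. ∎

**Arbitrary expansions.** A method could evade Lemma 2.7 by rescaling its local expansions. In four dimensions no change of expansion improves the exponent, because the kernel matrix can encode a discrete Radon transform. Squaring an incidence relation to obtain an emptiness problem is classical [5]. Identity (4) below does this with Euclidean distances in $\mathbb R^4$.

**Theorem 3.4. Four dimensions:** *Fix $\epsilon<1$. There are $Q,R\subset\mathbb Z^4$, with at most $N$ points each and $O(\log N)$-bit coordinates, and a bandwidth, for which every $\epsilon$-accurate scheme of order $P$ has size $\Omega_\epsilon(N^{3/2}/P^4)$.*

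*Proof.* Identify $\mathbb R^4$ with $\mathbb C^2$. For $w\in\mathbb C$ and real $s,\phi$, put $q=(w,-w^2/2)$ and $r=(se^{i\phi},e^{2i\phi}/2)$. With $X=\operatorname{Re}(we^{-i\phi})$, we have $\operatorname{Re}(w^2e^{-2i\phi})=2X^2-|w|^2$. Therefore
$$|q-r|^2=\tfrac14(1+|w|^2)^2+(s-X)^2.\tag{4}$$
Let $a(q)$ be the first term, $m=\lfloor\sqrt{N/5}\rfloor$ and $2h^2=m^{-2}$. Label the queries by $mw\in\{0,\dots,m-1\}^2$. Label the references by integer pairs $(j,\ell)=(m\phi,ms)$ with $0\le j<m$ and $|\ell|\le2m$. Then $S=e^{-(\ell-mX)^2}$.

For each $q$ and $j$, some $\ell$ gives $S\ge e^{-1/4}$, so $\|S\|\ge m^3/2$. Choose a constant $C_\epsilon$ so that the graph $E=\{|\ell-mX|\le C_\epsilon\}$ carries at least a fraction $(1+\epsilon)/2$ of $\|S\|$. Constants below may depend on $\epsilon$.

Two points on the same side whose labels are at distance $u$ have $O(m/(1+u))$ common neighbors:

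- For two queries, a common neighbor requires $u|\cos(\phi-\phi_0)|\le2C_\epsilon$, where $\phi_0$ is the direction of their difference. This allows $O(m/(1+u))$ values of $j$, each with $O(1)$ values of $\ell$.
- For two references, a common neighbor requires $|\ell-\ell'|\le2C_\epsilon+\sqrt2|j-j'|$. The common neighbors are points of an $m\times m$ grid lying in two strips of constant width, at angle $|j-j'|/m<1$. There are $O(m/(1+|j-j'|))$ such points.

Summing over any $t$ distinct planar labels, the common-neighbor counts of a fixed point with the members of a run total $O(m\sqrt t)$. So the number of edges that are not $R$-light is at most
$$\frac1\theta\sum_J\sum_{r,r'\in J}\pi_J(r')\,|E(r)\cap E(r')|=O\Big(\frac{Pm^3}{\theta\sqrt t}\Big).$$
The same bound holds for edges that are not $Q$-light.

Take $\theta=(1-\epsilon)/16$, and let $F$ consist of the edges that are light on both sides. Lemma 2.5 gives
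$$4t^2\sigma\ge\frac{1-\epsilon}4\|S\|-O(Pm^3/\sqrt t).$$
Choosing $t$ to be a large constant multiple of $P^2$ proves the bound for these real points.

Finally, round all coordinates to multiples of $m^{-3}$ and rescale. The points remain distinct, and each kernel value changes by a factor $1+O(1/m)$. An $\epsilon$-accurate scheme for the rounded points is thus $(1+\epsilon)/2$-accurate for the original ones, and the bound transfers. ∎

In high dimension, arbitrary expansions can enlarge the saving $1/k$ in the exponent by a factor of at most about three.

**Theorem 3.5. Higher dimensions:** *Let $D\ge9$ and $\kappa=\lfloor(D+3)/6\rfloor$. There are $Q,R\subset\mathbb Z^D$, with at most $N$ points each and $O(\log N)$-bit coordinates, and a bandwidth, for which every $1/(4D)$-accurate scheme of order $P$ has size $\Omega(N^{2-1/\kappa}/P^{2\kappa})$.*

*Proof.* Let $n=2\kappa-1$, so that $3n\le D$. For a prime $m\ge n$, let $\mathcal C\subseteq\{0,\dots,m-1\}^n$ be the Reed–Solomon code formed by the values at $n$ fixed points of the polynomials of degree less than $\kappa$ over $\mathbb F_m$. Any assignment to $\kappa$ coordinates extends to exactly one codeword.

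Label queries by $(\alpha,x)$ and references by $(\beta,y)$. Here $x,y\in\mathcal C$, and $\alpha,\beta\in\mathbb Z_{\ge0}^n$ have sums $n^2$ and $n^2-1$, respectively. Counting gives $|Q|/|R|=1+(n-1)/n^2$. Choose $m=\Theta(N^{1/\kappa})$ with $|Q|\le N$. Put $\Lambda=m^3$ and $h=1$, and define points of $\mathbb R^{3n}$ by
$$q=-\big(\Lambda^{2\alpha_i}(x_i^2+\Lambda^{-2},\,-2x_i,\,1)\big)_{i\le n},\qquad r=\big(\Lambda^{-2\beta_i-1}(1,\,y_i,\,y_i^2)\big)_{i\le n}.$$
Scaling the points and $h$ by a fixed power of $m$ makes the coordinates integral. With $a(q)=|q|^2$, we have $S=e^{-f-|r|^2/2}$, where $|r|^2=O(m^{-2})$ and
$$f=\sum_i\Lambda^{2(\alpha_i-\beta_i)-1}\big((x_i-y_i)^2+\Lambda^{-2}\big).$$

Let $E_i$ consist of the pairs with $\alpha=\beta+\mathbf e_i$ and $x_i=y_i$, and let $E=\bigcup_iE_i$. Then $|E|=n|R|m^{\kappa-1}$, and $S=1-o(1)$ on $E$. If some $\alpha_i-\beta_i\ge2$, or some $\alpha_i-\beta_i=1$ with $x_i\ne y_i$, then $f\ge\Lambda$. Since $\alpha-\beta$ has sum 1, every other pair outside $E$ has $x_i=y_i$ in at least two coordinates. There are $O(m^{2\kappa-2})$ such pairs. Hence $\|S\|=(1+o(1))|E|$.

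On either side, a slice fixes $\alpha$ (or $\beta$) and one coordinate of the codeword. Every nonempty neighborhood in $E_i$ is a slice, of size $m^{\kappa-1}$. Define lightness separately in each $E_i$, with $\theta=1/(32n^2)$. Take $t$ to be a large enough constant multiple of $P^\kappa$ that Lemma 2.6 leaves at most $|R|/(8n)$ exceptional points in the two trees together. The number of edges that fail to be light on both sides is then at most
$$\Big((\kappa-1)(|Q|+|R|)+\frac{|R|}8\Big)m^{\kappa-1}\le\Big(n-\frac38\Big)|R|\,m^{\kappa-1}.$$
Apply (2) to the other edges, using Lemma 2.5 once for each $E_i$. Since $\epsilon\le1/(12n)$,
$$4t^2\sigma\ge\Big(\frac3{8n}-\frac1{12n}-4n\theta-o(1)\Big)|E|=\Omega(m^{2\kappa-1}).\qquad∎$$

**Discussion.** For $O(\log N)$-bit data and a small constant tolerance, polynomial schemes of polylogarithmic order and near-linear size exist for all inputs exactly when $D\le2$. For $D\ge3$, their optimal exponent $2-1/k$ exceeds the exponent $2-2/(k+1)$ of [10]. No better tree or sharper truncation bound can close this gap while retaining guarantee (1).

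The upper bounds count interactions. If $Q$ is known, BUILD may use $Q$ in place of $\Gamma$ and then runs in polynomial time. Its blocks can be reused at every bandwidth, but we have not shown that they can be found in time proportional to their number. The hard instances place queries many bandwidths away from the references, so they do not bear on experiments with $Q=R$. For arbitrary expansions on $O(\log N)$-bit data, we have not determined the exact exponent when $D=3$ or $D\ge5$.
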